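\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}

\title[Optimal rates in the Robbins-Siegmund theorem]{Optimal rates in the quantitative Robbins-Siegmund theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neri and Powell made the Robbins-Siegmund theorem quantitative by bounding the number of attempts needed to find a time interval on which an almost-supermartingale varies by less than $\eps$, outside an event of probability less than $\lambda$. We study the least such bound. When the error terms have deterministic bounds, we determine it exactly to leading order in $\eps$, for every fixed $\lambda$. The constant comes from a diffusion with a free boundary. For arbitrary random error terms we give an explicit bound which, for small $\lambda\eps$, is optimal up to replacing $\lambda$ by $3\lambda/2$. It improves on the earlier bound by a power of $\lambda$ when the additive errors have polynomial tails. We end with an application to stochastic algorithms.
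\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Convergence proofs in stochastic approximation very often pass through the following result.

\begin{theorem}[Robbins-Siegmund \cite{RS}]
Suppose that the nonnegative integrable processes $(X_n)$, $(A_n)$, $(B_n)$, $(C_n)$ are adapted to a filtration $(\FF_n)$ and satisfy
\begin{equation}
\label{eqn:RS}
\EE[X_{n+1}\mid\FF_n]\leq(1+A_n)X_n-B_n+C_n\qquad(n\in\NN).
\end{equation}
If $\sum A_i$ and $\sum C_i$ are almost surely finite, then so is $\sum B_i$, and $(X_n)$ has a finite limit almost surely.
\end{theorem}

No speed of convergence can be attached to this statement. One can, however, bound the number of consecutive time intervals on each of which $(X_n)$ moves by $\eps$ with probability at least $\lambda$. Such a bound is called a \emph{learnable rate of uniform convergence}, and it yields a rate of metastability in the sense of Tao. Let $K>\EE[X_0]$, and let $\rho(\lambda)$ and $\sigma(\lambda)$ bound $\prod(1+A_i)$ and $\sum C_i$ outside events of probability less than $\lambda$. For $K>1$ and nonincreasing $\rho,\sigma\geq1$, Neri and Powell \cite[Theorem 3.2]{NP} obtain the learnable rate
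\begin{equation}
\label{eqn:NP}
\bar c\left(\frac{\rho(\lambda/8)\,(K+\sigma(\lambda/16))}{\lambda\eps}\right)^2,
\end{equation}
where $\bar c$ is a universal constant. They also show that $\sum B_i$ is less than $10\rho(\lambda/2)(K+\sigma(\lambda/8))/\lambda$ with probability greater than $1-\lambda$.

This paper concerns the \emph{least} learnable rate $\phi^*(\lambda,\eps)$ that is valid for given $K,\rho,\sigma$. Our main result, Theorem \ref{res:main}, describes it in two ways. First, suppose that $\rho\equiv L$ and $\sigma\equiv M$, which covers all deterministic error sequences. Then for every fixed $\lambda\in(0,1)$,
\begin{equation}
\label{eqn:exact}
\phi^*(\lambda,\eps)\sim2\left(\frac{L(K+M)}{\beta(\lambda)\,\eps}\right)^2\qquad(\eps\to0).
\end{equation}
Here $\beta=\beta(\lambda)>0$ is defined, in terms of the standard normal distribution function $\Phi$, by
\begin{equation}
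\label{eqn:beta}
\frac{\beta\,\Phi(\beta)}{\Phi'(\beta)}=\frac{\lambda}{1-\lambda}.
\end{equation}
Second, for arbitrary $\rho$ and $\sigma$ put
\begin{equation}
\label{eqn:phi}
\Theta(\lambda):=\inf_{0<s<\lambda}\frac{K+\int_0^1\min\{\sigma(u),\sigma(s)\}\,du}{\int_0^{\lambda-s}\rho(u)^{-1}\,du},\qquad
\phi(\lambda,\eps):=\pi\left(\frac{\Theta(\lambda)}{\eps}+2\right)^2.
\end{equation}
Then
\[
\phi(3\lambda/2,\eps)\leq\phi^*(\lambda,\eps)\leq\phi(\lambda,\eps).
\]
The upper bound always holds, and the lower bound holds for $\lambda<2/3$ once $K/\lambda\eps$ exceeds a universal constant. It follows that (\ref{eqn:NP}) does not in general have the right order. For example, if $\rho$ is constant and $\sigma(\lambda)=1/\lambda$, then (\ref{eqn:NP}) has order $\lambda^{-4}\eps^{-2}$, while $\phi^*$ has order $\lambda^{-2}\log^2(1/\lambda)\,\eps^{-2}$. For nonconstant moduli we do not determine the exact constant at fixed $\lambda$, although Corollary \ref{res:small} gives it as $\lambda\to0$ in many cases.

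For martingales, rates of order $(K/\lambda\eps)^2$ were found in \cite{NPmart}, where the optimality of this order is discussed using an example of Chashka (see \cite[Theorem 35]{Kach}). More recently, Neri, Pischke and Powell \cite{NPP} adapted the argument of \cite{NP} to bound the number of fluctuations of processes that satisfy (\ref{eqn:RS}) only approximately. We do not treat such processes, but for (\ref{eqn:RS}) itself our $\phi$ bounds fluctuations too. To our knowledge, (\ref{eqn:exact}) is new even for nonnegative martingales, and no lower bounds for learnable rates in terms of $\rho$ and $\sigma$ have appeared before.

Several of our tools have a history. Lemma \ref{res:budget} rests on the stopping argument of \cite{RS} and of Lenglart \cite{Len}. The bound it gives for $\sup X_n$ and $\sum B_i$ is a variant of the weak stochastic Gronwall inequality \cite[(9)]{Geiss}, and we include it as a by-product. Lemma \ref{res:reach} adapts the martingale of Dubins and Gilat \cite{DG}. Lemma \ref{res:range} is an instance of Burkholder's method in pathwise form (cf. \cite{ABPST}), built from Brownian motion stopped when its range reaches a given size \cite{Imhof}. The extremal laws behind (\ref{eqn:exact}) are one-sided analogues of the profile in the frozen-boundary diffusion of Florescu, Ganguly, Peres and Spencer \cite{FGPS}, and martingales made of moving and resting particles occur in \cite{BLPS}. We prove extremality by a comparison argument for monotone schemes, in the manner of \cite{BS}.

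\section{Quantitative convergence and three lemmas}
\label{sec:convergence}

We write $[a;b]$ for the set of $n\in\NN$ with $a\leq n\leq b$. Throughout, $\lambda\in(0,1)$ and $\eps>0$.

\begin{definition}[cf. \cite{NPmart,NP}]
An interval $[a;b]$ is \emph{$(\lambda,\eps)$-unstable} for a process $X=(X_n)$ if
\[
\PP\left(\exists i,j\in[a;b]\,(|X_i-X_j|\geq\eps)\right)\geq\lambda.
\]
A function $\phi$ is a \emph{learnable rate of uniform convergence} for $X$ if, for all $\lambda,\eps$ and all $a_0<b_0\leq a_1<b_1\leq\ldots$, some $[a_n;b_n]$ with $n\leq\phi(\lambda,\eps)$ is not $(\lambda,\eps)$-unstable. A function $\chi$ is a \emph{modulus of uniform boundedness} for $X$ if $\PP(\sup_n|X_n|\geq\chi(\lambda))<\lambda$ for all $\lambda$.
\end{definition}

Let $N_{\lambda,\eps}(X)$ be the supremum of the sizes of families of $(\lambda,\eps)$-unstable intervals that overlap at most in endpoints. Then $\phi$ is a learnable rate precisely when $\phi(\lambda,\eps)\geq N_{\lambda,\eps}(X)$ for all $\lambda,\eps$. Enlarging an interval preserves instability, so we may always take the intervals to be adjacent and the first to start at $0$. Given $g:\NN\to\NN$, put $\tilde g(n):=n+g(n)$. A learnable rate provides some $n\leq\tilde g^{(\lceil\phi(\lambda,\eps)\rceil)}(0)$ for which $[n;n+g(n)]$ is not unstable, and this is the link with metastability. We also write $J_\eps(X)$ for the random number of $\eps$-fluctuations, that is, the supremum of all $k$ for which there are $i_1<j_1\leq\ldots\leq i_k<j_k$ with $|X_{i_l}-X_{j_l}|\geq\eps$ for each $l$.

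\begin{definition}
Let $K>0$, and let $\rho:(0,1)\to(1,\infty)$ and $\sigma:(0,1)\to(0,\infty)$ be nonincreasing. A \emph{system with data $(K,\rho,\sigma)$} consists of nonnegative integrable adapted processes satisfying (\ref{eqn:RS}), on any filtered probability space, such that $\EE[X_0]<K$ and
\[
\PP(P_\infty\geq\rho(u))<u,\qquad\PP(S_\infty\geq\sigma(u))<u\qquad\text{for all }u\in(0,1),
\]
where $P_n:=\prod_{i<n}(1+A_i)$ and $S_n:=\sum_{i<n}C_i$. The \emph{optimal rate} $\phi^*(\lambda,\eps)$ is the supremum of $N_{\lambda,\eps}(X)$ over all such systems.
\end{definition}

These are the hypotheses of \cite[Theorem 3.2]{NP}, without the normalisations $K>1$ and $\sigma\geq1$. Set
\[
I(s):=\int_0^1\min\{\sigma(u),\sigma(s)\}\,du,\qquad D(t):=\int_0^t\frac{du}{\rho(u)},
\]
so that $\Theta(\lambda)=\inf_{0<s<\lambda}(K+I(s))/D(\lambda-s)$. Since $\rho$ and $I$ are nonincreasing,
\begin{equation}
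\label{eqn:theta}
\frac{\rho(\lambda)(K+I(\lambda))}{\lambda}\leq\Theta(\lambda)\leq\frac{\rho(r)(K+I(s))}{\lambda-r-s}
\end{equation}
whenever $r,s>0$ and $r+s<\lambda$. Multiplying $X,B,C,K,\sigma$ by a positive constant multiplies $\Theta$ by that constant, and we use this to normalise.

Our first lemma treats many events at once. They need not have a common point, which is what makes the lemma suitable for learnable rates.

\begin{lemma}
\label{res:budget}
Given a system with data $(K,\rho,\sigma)$, let $(W_n)$ be nonnegative and adapted, with $\EE[W_0]<K$ and
\begin{equation}
\label{eqn:W}
\EE[W_{n+1}\mid\FF_n]\leq(1+A_n)W_n+C_n.
\end{equation}
Suppose that $\liminf_nW_n\geq\sum_{k=1}^Nw_k\one_{F_k}$ for numbers $w_k\geq0$ and events $F_k$ of probability at least $\lambda$. Then
\[
\sum_{k=1}^Nw_k\leq\Theta(\lambda)-(K-\EE[W_0]).
\]
\end{lemma}

\begin{proof}
If $u\in(0,1)$ exceeds $\Leb\{\sigma\geq y\}$, then $\sigma(u)<y$ and so $\PP(S_\infty\geq y)<u$. Hence $\PP(S_\infty\geq y)\leq\Leb\{\sigma\geq y\}$, and integrating over $y$ gives $\EE[\min\{S_\infty,\sigma(s)\}]\leq I(s)$. In the same way $\PP(P_\infty\geq y)\leq\Leb\{\rho\geq y\}$. So an event $F$ with $\PP(F)\geq t$ satisfies
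\begin{equation}
\label{eqn:rearrange}
\EE\left[\frac{\one_F}{P_\infty}\right]\geq\int_0^\infty\left(t-\Leb\{\rho\geq1/y\}\right)^+dy=\int_0^\infty\Leb\{u<t:1/\rho(u)>y\}\,dy=D(t).
\end{equation}

Fix $s\in(0,\lambda)$ and consider the stopping time $\tau:=\inf\{n:S_{n+1}>\sigma(s)\}$, for which $\PP(\tau<\infty)<s$. By (\ref{eqn:W}) we have $\EE[W_{n+1}/P_{n+1}\mid\FF_n]\leq W_n/P_n+C_n$, and therefore
\[
\EE[W_{n\wedge\tau}/P_{n\wedge\tau}]\leq\EE[W_0]+\EE[S_\tau]\leq\EE[W_0]+I(s).
\]
Apply Fatou's lemma on $\{\tau=\infty\}$, and then (\ref{eqn:rearrange}) to each $F_k\cap\{\tau=\infty\}$. This gives $D(\lambda-s)\sum_kw_k\leq\EE[W_0]+I(s)$. Since $D\leq1$, the result follows on dividing by $D(\lambda-s)$ and taking the infimum over $s$.
\end{proof}

The second lemma provides the starting position for our lower bounds.

\begin{lemma}
\label{res:reach}
Let $\mu\in(0,1)$ and $0<x<\Theta(\mu)$. There are a system with data $(K,\rho,\sigma)$ and a time $n_0$ such that $\PP(X_{n_0}=x)\geq\mu$ and $A_n=B_n=C_n=0$ for $n\geq n_0$.
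\end{lemma}

\begin{proof}
Put $\gamma:=(1-x/\Theta(\mu))K/3$. By the definition of $\Theta$, we have $K+I(s)-xD((\mu-s)^+)\geq3\gamma$ for all $s\in(0,1)$. Choose $s_0\in(0,1)$ with $xs_0\leq\gamma$. As $D$ is $1$-Lipschitz,
\begin{equation}
\label{eqn:slack}
K+I(\max\{s,s_0\})-xD((\mu-s)^+)\geq2\gamma\qquad(0<s<1).
\end{equation}
Let $m$ be large enough that $q:=\lceil\mu m\rceil<m$, and define
\begin{align*}
c_j&:=(1-1/m)\,\sigma(\max\{j/m,s_0\})&&(1\leq j<m),\\
p_j&:=1+(1-1/m)\left(\rho((q+1-j)/m)-1\right),\quad e_j:=x/p_j&&(1\leq j\leq q).
\end{align*}
For larger $j$ put $c_j:=0$, $p_j:=1$ and $e_j:=0$ respectively. For $j\in[1;m+1]$ let
\[
d_j:=K-\gamma+\frac1m\sum_{i=1}^mc_{\max\{i,j\}}-\frac1m\sum_{i=j}^me_i.
\]
Clearly $d_j>0$ for $j>q$. For $j\leq q$, comparison with Riemann sums of bounded monotone functions shows that the two normalised sums are within $O(1/m)$ of $I(\max\{j/m,s_0\})$ and $xD((\mu-j/m)^+)$, uniformly in $j$. By (\ref{eqn:slack}) we can therefore fix $m$ so that every $d_j$ is nonnegative. Note that
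\begin{equation}
\label{eqn:balance}
d_j+e_j/m=d_{j+1}+j(c_j-c_{j+1})/m\qquad(1\leq j\leq m).
\end{equation}

Let $\omega$ be uniform on $[1;m]$, and let $\FF_n$ be generated by $\max\{\omega,m-n\}$. For $n=m-j$ with $j\in[1;m]$, set
\[
X_n:=\frac{m\,d_{j+1}}{j}\one_{\{\omega\leq j\}}+e_\omega\one_{\{\omega>j\}},\qquad C_n:=(c_j-c_{j+1})\one_{\{\omega\leq j\}}.
\]
Set $X_m:=e_\omega$, $A_m:=p_\omega-1$, and $X_n:=x\one_{\{\omega\leq q\}}$ for $n\geq n_0:=m+1$. All remaining $A_n,B_n,C_n$ are zero. At time $n=m-j$, the process is about to move only on the atom $\{\omega\leq j\}$. There (\ref{eqn:RS}) follows from (\ref{eqn:balance}), using $d_1\geq0$ when $j=1$. For $n\geq m$ it is immediate.

Finally, $X_0=K-\gamma$, $S_\infty=c_\omega$ and $P_\infty=p_\omega$. If $c_j\geq\sigma(u)$, then $j<m$ and $\sigma(j/m)>\sigma(u)$, so $j<um$. Thus $\PP(S_\infty\geq\sigma(u))<u$. Likewise $p_j\geq\rho(u)$ forces $1\leq q+1-j<um$, so $\PP(P_\infty\geq\rho(u))<u$.
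\end{proof}

The third lemma is deterministic, and measures the effect of a single fluctuation on a concave function. From now on $Z$ has density $|z|$ on $[-1,1]$, so that $\EE[Z^2]=1/2$ and $\EE[Z^4]=1/3$, and
\[
T_\eps u(y):=\EE[u(y+\eps Z)].
\]
For a finite real sequence $\xx$ we put $\osc\xx:=\max\xx-\min\xx$.

\begin{lemma}
\label{res:range}
Let $u:\RR\to\RR$ be concave and continuously differentiable. One can assign to each $\xx=(x_0,\ldots,x_n)$, measurably, an affine function $\ell_\xx$ such that the following hold for $v(\xx):=\ell_\xx(x_n)$.
\begin{enumerate}[(a)]
\item $v(x_0,\ldots,x_n,y)\leq\ell_\xx(y)$ for all $y\in\RR$.
\item $T_\eps u(x_n)\leq v(\xx)\leq u(x_n)$, with equality on the left if $n=0$ and on the right if $\osc\xx\geq\eps$.
\item The slope of $\ell_\xx$ is the mean of $u'$ under a probability measure that is symmetric about a point of $[\min\xx,\max\xx]$.
\end{enumerate}
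\end{lemma}

\begin{proof}
By scaling we may take $\eps=1$. For $a\leq b\leq a+1$ define
\begin{align*}
\ell_{a,b}(y):={}&(y-a)u(a+1)+(b-y)u(b-1)\\
&+\int_b^{a+1}\big[(z-y)u(z)+(y-z+1)u(z-1)\big]\,dz.
\end{align*}
If $\osc\xx<1$, let $\ell_\xx:=\ell_{a,b}$ with $a:=\min\xx$ and $b:=\max\xx$. Otherwise let $\ell_\xx$ be the tangent to $u$ at $x_n$. In the latter case all three claims are immediate from concavity, so assume that $b-a<1$.

We have $\ell_{y,y}(y)=T_1u(y)$. Also $\ell_{a,a+1}$ is the line that agrees with $u$ at $a$ and $a+1$, so it lies below $u$ on $[a,a+1]$ and above $u$ elsewhere. Differentiation gives
\begin{align*}
\partial_a\ell_{a,b}(y)&=(a-y)\,[u(a+1)-u(a)-u'(a+1)],\\
\partial_b\ell_{a,b}(y)&=(b-y)\,[u'(b-1)-u(b)+u(b-1)].
\end{align*}
Both square brackets are nonnegative. Hence moving $a$ or $b$ towards $y$ cannot increase $\ell_{a,b}(y)$.

For $y\in[a,b]$ this gives $\ell_{y,y}(y)\leq\ell_{a,b}(y)\leq\ell_{a,a+1}(y)\leq u(y)$, which proves (b). Part (a) is an equality for $y\in[a,b]$. For $b<y<a+1$ it reads $\ell_{a,y}(y)\leq\ell_{a,b}(y)$, and for $y\geq a+1$ it follows from $u(y)\leq\ell_{a,a+1}(y)\leq\ell_{a,b}(y)$. The case $y<a$ is symmetric. Lastly, the slope of $\ell_{a,b}$ is
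\[
u(a+1)-u(b-1)-\int_b^{a+1}(u(z)-u(z-1))\,dz=\int_{b-1}^{a+1}u'(r)\kappa(r)\,dr,
\]
where $\kappa(r):=1-\Leb([b,a+1]\cap[r,r+1])$. On $[b-1,a+1]$ this function is nonnegative and symmetric about $(a+b)/2$, and its integral is $(2+a-b)-(1+a-b)=1$.
\end{proof}

\section{The optimal quantitative Robbins-Siegmund theorem}
\label{sec:main}

The left side of (\ref{eqn:beta}) increases continuously from $0$ to $\infty$, so $\beta(\lambda)$ is well defined, continuous and increasing. It satisfies $\beta(\lambda)\sim\sqrt{2/\pi}\,\lambda$ as $\lambda\to0$, and $\beta(\lambda)^2\sim2\log(1/(1-\lambda))$ as $\lambda\to1$. It enters through the following result, which we prove in Appendix \ref{app:super}.

\begin{theorem}
\label{res:super}
For every $\lambda\in(0,1)$,
\[
\lim_{\eps\to0}\ \eps^2\sup_YN_{\lambda,\eps}(Y)=\frac{2}{\beta(\lambda)^2}.
\]
Here $Y$ may range either over nonnegative supermartingales with $\EE[Y_0]\leq1$, or over nonnegative martingales with $Y_0=1$.
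\end{theorem}

For instance, the limit is about $7.81$ when $\lambda=1/2$.

\begin{theorem}[Optimal quantitative Robbins-Siegmund theorem]
\label{res:main}
Fix data $(K,\rho,\sigma)$, and let $\Theta$ and $\phi$ be given by (\ref{eqn:phi}).
\begin{enumerate}[(a)]
\item In every system with these data, $(X_n)$ converges almost surely with learnable rate of uniform convergence $\phi$. Thus $\phi^*\leq\phi$. Moreover $\PP(J_\eps(X)\geq\phi(\lambda,\eps))<\lambda$, and $\Theta$ is a modulus of uniform boundedness for $(X_n+\sum_{i<n}B_i)$.
\item There is a constant $c_0$, independent of the data, such that
\[
\phi^*(\lambda,\eps)\geq\phi(3\lambda/2,\eps)\qquad\text{whenever }\lambda<2/3\text{ and }K/\lambda\eps\geq c_0.
\]
\item If $\rho\equiv L$ and $\sigma\equiv M$, then for each $\lambda\in(0,1)$,
\[
\phi^*(\lambda,\eps)=(2+o(1))\left(\frac{L(K+M)}{\beta(\lambda)\,\eps}\right)^2
\]
as $L(K+M)/\eps\to\infty$, uniformly in $K,L,M$.
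\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
The process $X_n+\sum_{i<n}B_i$ satisfies (\ref{eqn:W}), and still does so when stopped on first reaching $[x,\infty)$. If its supremum were at least $\Theta(\lambda)$ with probability at least $\lambda$, Lemma \ref{res:budget} would give $x\leq\Theta(\lambda)-(K-\EE[X_0])$ for all $0<x<\Theta(\lambda)$, which is impossible. This proves the last assertion.

For the others, let $0=t_0\leq t_1\leq\ldots\leq t_N\leq\infty$ be stopping times, and let $F_k$ be the event that $|X_i-X_j|\geq\eps$ for some $i,j\in[t_{k-1};t_k]$. We claim that
\begin{equation}
\label{eqn:claim}
\PP(F_k)\geq\lambda\text{ for all }k\in[1;N]\quad\Longrightarrow\quad N<\phi(\lambda,\eps).
\end{equation}
Taking the $t_k$ deterministic gives the learnable rate. Taking $t_k$ to be the first $n$ with $\osc(X_{t_{k-1}},\ldots,X_n)\geq\eps$, we have $\{J_\eps(X)\geq N\}\subseteq F_k$ for each $k$. The choice $N=\lceil\phi(\lambda,\eps)\rceil$ then gives the fluctuation bound, and with it almost sure convergence.

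To prove (\ref{eqn:claim}) we may assume that $\eps=1$ and $t_N=\infty$. We shall build a process that satisfies (\ref{eqn:W}) and gains a fixed amount $w_k$ whenever $F_k$ occurs.

\smallskip
\emph{The weights.} Let $\psi(\xi):=\cos(\pi\xi/2)\one_{[-1,1]}(\xi)$, so that $\int\psi^2=1$. The function $\psi*\psi$ (Bohman's kernel) is nonnegative and vanishes outside $[-2,2]$. It is the characteristic function of a symmetric random variable $\Xi$ with density $|\hat\psi|^2/2\pi$. By Plancherel's theorem $\EE[\Xi^2]=\int(\psi')^2=\pi^2/4$, so $\EE|\Xi|<2$.

Let $f$ be the characteristic function of $Z$. For $|\xi|\leq2$ and $s:=\xi^2/4$, the Taylor bounds for the cosine give
\begin{equation}
\label{eqn:cf}
0\leq1-s\leq f(\xi)\leq1-s+\tfrac29s^2\leq1-s+\tfrac12s^2-\tfrac16s^3\leq e^{-s}.
\end{equation}
Take independent copies $Z_1,\ldots,Z_N$ of $Z$, independent of $\Xi$. For $k\in[0;N]$ put
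\[
\zeta_k:=\Xi+Z_{k+1}+\ldots+Z_N,\qquad u_k(y):=y+\EE|\zeta_k|-\EE|y+\zeta_k|,
\]
and for $k\geq1$ put $w_k:=\EE|\zeta_{k-1}|-\EE|\zeta_k|\geq0$. Each $u_k$ is concave, nondecreasing and continuously differentiable, and
\begin{equation}
\label{eqn:uk}
u_k(0)=0,\qquad u_k'(r)+u_k'(-r)=2,\qquad u_{k-1}=w_k+T_1u_k.
\end{equation}
The identity $|y|=\frac2\pi\int_0^\infty(1-\cos\xi y)\,\xi^{-2}d\xi$ yields
\[
u_k(y)=y-\frac2\pi\int_0^2\frac{1-\cos\xi y}{\xi^2}\,(\psi*\psi)(\xi)\,f(\xi)^{N-k}\,d\xi.
\]
By (\ref{eqn:cf}), therefore, $u_N(y)\leq\ldots\leq u_0(y)\leq y$. The characteristic function of $\zeta_0$ is at most $e^{-N\xi^2/4}$ everywhere, so the same identity shows that $\EE|\zeta_0|\geq\sqrt{N/\pi}$. Hence
\begin{equation}
\label{eqn:weights}
\sum_{k=1}^Nw_k=\EE|\zeta_0|-\EE|\Xi|>\sqrt{N/\pi}-2.
\end{equation}

\smallskip
\emph{The process.} Let $\ell^k$ and $v_k$ be given by Lemma \ref{res:range} for $u_k$. Part (b) of that lemma, together with $w_k+T_1u_k=u_{k-1}\geq u_k$, shows that any sequence $\xx$ ending in $y$ satisfies
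\begin{equation}
\label{eqn:gain}
w_k+v_k(\xx)\geq u_k(y)+w_k\one_{\{\osc\xx\geq1\}}.
\end{equation}
At time $n$, let $k=k(n)$ be the index with $t_{k-1}\leq n<t_k$, and define
\[
\xx_n:=(X_{t_{k-1}},\ldots,X_n),\qquad\Gamma_n:=\sum_{j<k}w_j\one_{F_j},\qquad\Lambda_n(y):=\Gamma_n+w_k+\ell^k_{\xx_n}(y).
\]
These are all $\FF_n$-measurable. Put $W_n:=\Lambda_n(X_n)$. We need three facts about the affine function $\Lambda_n$.

First, its slope $h_n$ lies in $[0,1]$. Indeed, by Lemma \ref{res:range}(c) there is $y\geq0$ such that $h_n$ is an average over $r$ of $\frac12(u_k'(y+r)+u_k'(y-r))$. This quantity lies between $0$ and $\frac12(u_k'(r)+u_k'(-r))=1$.

Second, $\Lambda_n(0)\geq w_k+v_k(\xx_n,0)\geq0$ by Lemma \ref{res:range}(a) and (\ref{eqn:gain}). In particular $W_n\geq0$.

Third, $W_{n+1}\leq\Lambda_n(X_{n+1})$. If $k(n+1)=k$, this is Lemma \ref{res:range}(a). If $k':=k(n+1)>k$, then $t_k=\ldots=t_{k'-1}=n+1$, so $F_j$ fails for $k<j<k'$. By (\ref{eqn:uk}), the inequality $u_{k'-1}\leq u_k$ and (\ref{eqn:gain}),
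\[
W_{n+1}=\Gamma_n+w_k\one_{F_k}+u_{k'-1}(X_{n+1})\leq\Gamma_n+w_k+v_k(\xx_n,X_{n+1})\leq\Lambda_n(X_{n+1}).
\]

Combining these facts with (\ref{eqn:RS}), we obtain
\[
\EE[W_{n+1}\mid\FF_n]\leq\Lambda_n(0)+h_n\big((1+A_n)X_n+C_n\big)\leq(1+A_n)W_n+C_n.
\]
Also $W_0=u_{k(0)-1}(X_0)\leq X_0$. On each path, $k(n)$ is eventually equal to some $k$ with $t_k=\infty$. Then $F_j$ fails for $j>k$, and if $F_k$ occurs we have $\osc\xx_n\geq1$ for all large $n$. Since $u_k(X_n)\geq0$, (\ref{eqn:gain}) gives $\liminf_nW_n\geq\sum_jw_j\one_{F_j}$. Lemma \ref{res:budget} and (\ref{eqn:weights}) now yield $\sqrt{N/\pi}-2<\Theta(\lambda)$, which is (\ref{eqn:claim}).
\end{proof}

\begin{proof}[Proof of (b)]
Let $n^*(p,\eta)$ be the supremum of $N_{p,\eta}(Y)$ over nonnegative martingales with $Y_0=1$. Take $\lambda<\mu<1$ and $0<x<\Theta(\mu)$. Continue the system of Lemma \ref{res:reach} by $X_{n_0+n}:=X_{n_0}Y_n$, where $Y$ is an independent martingale of this kind. The result is again a system with data $(K,\rho,\sigma)$. Each $(\lambda/\mu,\eps/x)$-unstable interval for $Y$, shifted by $n_0$, is $(\lambda,\eps)$-unstable for $X$. Hence
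\begin{equation}
\label{eqn:lower}
\phi^*(\lambda,\eps)\geq n^*(\lambda/\mu,\eps/x).
\end{equation}

At $\beta=\sqrt{2/\pi}$ the left side of (\ref{eqn:beta}) equals $2e^{1/\pi}\Phi(\sqrt{2/\pi})$, which exceeds $2\cdot\frac43\cdot\frac34=2$. Thus $2/\beta(2/3)^2>\pi$. By Theorem \ref{res:super}, there are universal constants $c_1>\pi$ and $\eta_0>0$ with $n^*(2/3,\eta)\geq c_1/\eta^2$ for $\eta<\eta_0$. Take $\mu=3\lambda/2$ in (\ref{eqn:lower}) and let $x\uparrow\Theta(\mu)$. Once $\Theta(\mu)/\eps$ exceeds a universal constant, we get
\[
\phi^*(\lambda,\eps)\geq c_1(\Theta(\mu)/\eps)^2\geq\phi(\mu,\eps).
\]
This suffices, because $\Theta(\mu)\geq K/\mu$ by (\ref{eqn:theta}).
\end{proof}

\begin{proof}[Proof of (c)]
Normalise so that $L(K+M)=1$. None of the estimates below then depends on $K,L,M$. We have $\Theta(\mu)=1/\mu$, so (\ref{eqn:lower}) applies with $x=1$. By Theorem \ref{res:super}, $\liminf_{\eps\to0}\eps^2\phi^*(\lambda,\eps)\geq2/\beta(\lambda/\mu)^2$. Letting $\mu\to1$ gives the lower bound.

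For the upper bound, take any system with these data, so that $P_\infty<L$ and $S_\infty<M$ almost surely. Fix $\delta\in(0,\lambda/2)$ and put
\[
\tilde X_n:=\frac{X_n}{P_n},\qquad Y_n:=L(\tilde X_n+M-S_n),\qquad Q_n:=LS_n+\frac{P_n}{L\delta}.
\]
Then $Y$ is a nonnegative supermartingale with $\EE[Y_0]\leq1$, and $Q$ is nondecreasing with values in $[0,2/\delta]$. By Ville's inequality, $\sup_nY_n<1/\delta$ with probability at least $1-\delta$. On this event $\tilde X_i\leq1/L\delta$ for all $i$, so for $i<j$,
\[
|X_j-X_i|\leq P_j|\tilde X_j-\tilde X_i|+(P_j-P_i)\tilde X_i\leq|Y_j-Y_i|+Q_j-Q_i.
\]
In a family of nonoverlapping intervals $[a;b]$, at most $2/\delta^3\eps$ can satisfy $\PP(Q_b-Q_a\geq\delta\eps)\geq\delta$, since each of these has $\EE[Q_b-Q_a]\geq\delta^2\eps$. Any other member that is $(\lambda,\eps)$-unstable for $X$ is $(\lambda-2\delta,(1-\delta)\eps)$-unstable for $Y$. Therefore
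\[
N_{\lambda,\eps}(X)\leq N_{\lambda-2\delta,(1-\delta)\eps}(Y)+\frac{2}{\delta^3\eps}.
\]
Theorem \ref{res:super} gives $\limsup_{\eps\to0}\eps^2\phi^*(\lambda,\eps)\leq2/((1-\delta)\beta(\lambda-2\delta))^2$, and we let $\delta\to0$.
\end{proof}

Part (a) contains \cite[Theorem 3.2]{NP}. Indeed $I\leq\sigma$, so for $K>1$, $\sigma\geq1$ and $\eps<1$, the choice $(r,s)=(\lambda/8,\lambda/16)$ in (\ref{eqn:theta}) gives (\ref{eqn:NP}) with $\bar c=\pi(29/13)^2<16$. The choice $(r,s)=(\lambda/2,\lambda/8)$ gives the bound on $\sum B_i$ with $8/3$ in place of $10$. The improvement in order is made explicit by the next result.

\begin{corollary}
\label{res:small}
The following hold as $\lambda\to0$, uniformly in $\eps\in(0,1)$.
\begin{enumerate}[(a)]
\item Let $\rho(u)=Lu^{-a}$ and $\sigma(u)=Mu^{-b}$ with $a,b\geq0$. Then
\[
\eps^2\phi^*(\lambda,\eps)\asymp
\begin{cases}
\lambda^{-2a-2}&\text{if }b<1,\\
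\lambda^{-2a-2}\log^2(1/\lambda)&\text{if }b=1,\\
\lambda^{-2a-2b}&\text{if }b>1,
\end{cases}
\]
whereas (\ref{eqn:NP}) gives $\lambda^{-2a-2b-2}$.
\item If $\rho$ and $K+I$ are slowly varying at $0$, then
\[
\phi^*(\lambda,\eps)\sim\pi\left(\frac{\rho(\lambda)(K+I(\lambda))}{\lambda\eps}\right)^2.
\]
This applies in particular when $\rho$ is bounded and $\sigma$ is integrable or equal to $M/u$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $I(s)$ has order $1$, $\log(1/s)$ or $s^{1-b}$ respectively, and we combine (\ref{eqn:theta}) with Theorem \ref{res:main}(a) and (b). In (b), taking $r=s=\theta\lambda$ in (\ref{eqn:theta}) with $\theta$ arbitrarily small shows that $\Theta(\lambda)\sim\rho(\lambda)(K+I(\lambda))/\lambda$. This gives the upper bound. It also gives $\Theta(\lambda/p)\sim p\,\Theta(\lambda)\to\infty$ for fixed $p\in(0,1)$. By (\ref{eqn:lower}) with $\mu=\lambda/p$ and Theorem \ref{res:super}, the lower limit of $\phi^*/\phi$ is at least $2p^2/\pi\beta(p)^2$, which tends to $1$ as $p\to0$.
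\end{proof}

\section{An application to abstract stochastic algorithms}
\label{sec:app}

Neri and Powell \cite[Section 4]{NP} apply their theorem to schemes of Robbins-Monro type, and we revisit that setting. Take a system with data $(K,\rho,\sigma)$ in which $B_n=\alpha_nV_n$, where $(V_n)$ is a nonnegative process. Assume that the step sizes $\alpha_n\geq0$ satisfy $\sum_{i=n}^{n+r(n,x)}\alpha_i\geq x$ for some function $r:\NN\times(0,\infty)\to\NN$. Assume also that there is a positive function $\delta$ with
\[
\eps\leq X_n\leq R\ \Longrightarrow\ V_n\geq\delta(\eps,R).
\]
The rate of metastability for $X_n\to0$ in \cite[Theorem 4.4]{NP} uses of the order of $\eps^{-2}$ iterations. Applying Lemma \ref{res:budget} to Doob's upcrossing strategy reduces this to $\eps^{-1}$.

\begin{theorem}
Put $\Psi(\lambda,\eps,n):=r\big(n,\Theta(\lambda)/\delta(\eps,\Theta(\lambda))\big)$. Then
\[
\PP\left(\forall i\in[n;n+\Psi(\lambda,\eps,n)]\,(X_i\geq\eps)\right)<\lambda.
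\]
Further, let $\eps<2K$ and $g:\NN\to\NN$, and put $f(j):=j+\Psi(\lambda/2,\eps/2,j)$ and $N:=\lceil2\Theta(\lambda/2)/\eps\rceil$. Then some $n\leq(\tilde g\circ f)^{(N)}(0)$ satisfies
\[
\PP\left(\exists i\in[n;n+g(n)]\,(X_i\geq\eps)\right)<\lambda.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{res:main}(a), with probability greater than $1-\lambda$ both $\sup_iX_i$ and $\sum B_i$ are less than $\Theta(\lambda)$. On this event $X_i\geq\eps$ cannot hold throughout $[n;n+\Psi(\lambda,\eps,n)]$, as it would force $\sum B_i\geq\Theta(\lambda)$. This proves the first claim.

Let $t_k:=(\tilde g\circ f)^{(k)}(0)$, and suppose that the second claim fails at $n=f(t_{k-1})$ for every $k\in[1;N]$. Let $F_k$ be the event that $X$ passes from below $\eps/2$ to at least $\eps$ within $[t_{k-1};t_k]$. By the first claim, $\PP(F_k)\geq\lambda/2$. Let $h_n\in\{0,1\}$ switch to $1$ when $X_n<\eps/2$, switch to $0$ when $X_n\geq\eps$, and otherwise keep its previous value, initially $0$. Put
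\[
W_n:=\eps/2+\sum_{i<n}h_i(X_{i+1}-X_i).
\]
If $U_n$ counts the passages completed by time $n$, then $W_n\geq h_nX_n+\eps U_n/2$. So $W$ is nonnegative and satisfies (\ref{eqn:W}), and $\liminf_nW_n\geq\frac\eps2\sum_k\one_{F_k}$. Lemma \ref{res:budget} gives $N\eps/2<\Theta(\lambda/2)$, contrary to the choice of $N$.
\end{proof}

\appendix

\section{Proof of Theorem \ref{res:super}}
\label{app:super}

It suffices to prove the upper bound for supermartingales and the lower bound for martingales. Both proofs use one family of laws, in which the top $\lambda$ of the mass diffuses while the rest waits at a receding boundary. Write $\beta=\beta(\lambda)$ and $c:=\lambda/\Phi(\beta)$, and let $\mathcal N(1,t)$ be the normal law with mean $1$ and variance $t$. For $t>0$ define
\[
b(t):=1-\beta\sqrt t,\qquad\nu_t:=(1-\lambda)\,\delta_{b(t)}+c\,\mathcal N(1,t)|_{(b(t),\infty)}.
\]
This is a probability measure. Equation (\ref{eqn:beta}) says that $(1-\lambda)\beta=c\,\Phi'(\beta)$, so the mean and variance of $\nu_t$ are
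\[
1+\sqrt t\,\big(c\,\Phi'(\beta)-(1-\lambda)\beta\big)=1,\qquad t\big((1-\lambda)\beta^2+c\,\Phi(\beta)-c\beta\,\Phi'(\beta)\big)=\lambda t.
\]
It is supported in $[0,\infty)$ exactly when $t\leq1/\beta^2$. We shall see that each unstable interval corresponds to $\eps^2/2$ units of the time $t$.

\begin{proof}[Proof of the upper bound]
Let $Y$ be a nonnegative supermartingale with $\EE[Y_0]\leq1$. Let $0=t_0<\ldots<t_N$ be such that every $[t_{k-1};t_k]$ is $(\lambda,\eps)$-unstable. Put $h:=\eps^2/2$ and
\[
R_k(z):=\EE\left[((z-Y_{t_k})^+)^2\right],\qquad\mathcal SR:=\max\{R,\ T_\eps R-(1-\lambda)h\}.
\]
The operator $\mathcal S$ is monotone and commutes with the addition of constants. We first show that
\begin{equation}
\label{eqn:scheme}
R_k\geq\mathcal SR_{k-1}\qquad(1\leq k\leq N).
\end{equation}
Fix $z$. The function $u(y):=-((z-y)^+)^2$ is concave and nondecreasing, so Jensen's inequality gives $R_k(z)\geq R_{k-1}(z)$, and also $R_0(z)\geq((z-1)^+)^2$. Apply Lemma \ref{res:range} to $u$. The slopes are nonnegative by (c), so by (a) and (b) the process $v(Y_{t_{k-1}},\ldots,Y_n)$, $n\geq t_{k-1}$, is a bounded supermartingale. Its initial mean is $\EE[T_\eps u(Y_{t_{k-1}})]=-T_\eps R_{k-1}(z)$. At time $t_k$ it equals $u(Y_{t_k})$ with probability at least $\lambda$. In any case it is at least $u(Y_{t_k})-h$, because $u'$ is $2$-Lipschitz and hence $T_\eps u\geq u-h$. Thus $-T_\eps R_{k-1}(z)\geq-R_k(z)-(1-\lambda)h$, which proves (\ref{eqn:scheme}).

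We compare $R_k$ with $r(z,t):=\int((z-y)^+)^2\,\nu_t(dy)$. This function is continuous and vanishes for $z\leq b(t)$. For $z\geq b(t)$ it equals
\[
(z-1)^2+\lambda t-c\int((y-z)^+)^2\,\mathcal N(1,t)(dy).
\]
Let $p(z,t):=\lambda-c\,\Phi((1-z)/\sqrt t)$, which has the sign of $z-b(t)$. Differentiating, we find
\[
\partial_tr=p^+\ \text{ everywhere},\qquad\tfrac12\partial_z^2r=p+1-\lambda\ \text{ for }z>b(t).
\]

Fix $t^*>1/\beta^2$. Then $b(t^*)<0$, so $\delta:=r(0,t^*)/2$ is positive. On $\RR\times[\delta,\infty)$ the function $p$ is Lipschitz, and so
\[
r(z,t+h)=r(z,t)+h\,p(z,t)^++O(\eps^4)
\]
there, with a constant depending only on $\lambda$ and $\delta$. If $z\leq b(t)+\eps$, then $p(z,t)^+=O(\eps)$. If $z>b(t)+\eps$, then Taylor's theorem gives
\[
T_\eps r(\cdot,t)(z)=r(z,t)+h\,(p(z,t)+1-\lambda)+O(\eps^3).
\]
Hence there is $c_2=c_2(\lambda,\delta)$ such that, for $\eps\leq1$ and $t\geq\delta$,
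\begin{equation}
\label{eqn:consistent}
r(\cdot,t+h)\leq\mathcal Sr(\cdot,t)+c_2\eps^3.
\end{equation}
Since $\partial_tr\leq1$, and $r(z,t)\to((z-1)^+)^2$ as $t\to0$, we have $R_0\geq r(\cdot,\delta)-\delta$. By induction, (\ref{eqn:scheme}) and (\ref{eqn:consistent}) give
\[
R_k\geq r(\cdot,\delta+kh)-\delta-kc_2\eps^3\qquad(0\leq k\leq N).
\]
Now $R_k(0)=0$, because $Y$ is nonnegative. If $N\geq k:=\lceil t^*/h\rceil$, evaluating at $z=0$ gives $0\geq2\delta-\delta-kc_2\eps^3$. As $k\eps^3=O(\eps)$, this is false for all $\eps$ below a threshold that depends only on $\lambda$ and $t^*$. For such $\eps$ we have $N<2t^*/\eps^2$, and it remains to let $t^*\downarrow1/\beta^2$.
\end{proof}

\begin{proof}[Proof of the lower bound]
By continuity of $\beta$, it is enough to show that for every $\lambda'\in(0,\lambda)$,
\[
\liminf_{\eps\to0}\ \eps^2\sup_YN_{\lambda',\eps}(Y)\geq2/\beta(\lambda)^2.
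\]
Fix $\delta\in(0,1/\beta^2)$. Choose $\Delta>0$ such that $m:=(1/\beta^2-\delta)/\Delta$ is an integer and $(c/\pi)\sqrt{\Delta/\delta}<\lambda-\lambda'$. Our martingale starts at $1$ and takes its first step to a value with law $\nu_\delta$. It then goes through $m$ stages, each of a fixed finite number of steps, and is constant afterwards. Each stage transforms a value $U$ with law $\nu_t$ into one with law $\nu_{t+\Delta}$, where $\delta\leq t\leq1/\beta^2-\Delta$.

\smallskip
\emph{A stage in continuous time.} Let $G$ be a standard Brownian motion independent of the past. Let $\tau\geq0$ be the first time at which $U+G$ equals $b(t)$. Then $H_s:=U+G_{s\wedge\tau}$ is a nonnegative martingale. Put $E:=\{\tau>\Delta\}$. The density of $\nu_t$ above $b(t)$ is at most $c/\sqrt{2\pi t}$, so
\[
\PP(E)\geq\lambda-\frac{c}{\sqrt{2\pi t}}\int_0^\infty\PP\Big(\min_{s\leq\Delta}G_s\leq-y\Big)\,dy=\lambda-\frac c\pi\sqrt{\frac\Delta t}>\lambda'.
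\]
The measure $\eta:=\PP(\{H_\Delta\in\cdot\}\cap E)$ is concentrated on $(b(t),\infty)$ and is dominated by $c\,\mathcal N(1,t+\Delta)$. As $b$ is decreasing, $\eta\leq\nu_{t+\Delta}$. Both $H_\Delta$ and $\nu_{t+\Delta}$ have mean $1$, and $H_\Delta=b(t)$ off $E$. So the positive measure $\nu_{t+\Delta}-\eta$ has mass $\PP(E^c)$ and barycentre $b(t)$. We end the stage by staying at $H_\Delta$ on $E$, and by jumping on $E^c$ to an independent sample from $(\nu_{t+\Delta}-\eta)/\PP(E^c)$. This is a martingale step, and the resulting law is $\nu_{t+\Delta}$.

\smallskip
\emph{Passing to discrete time.} Let $\theta_0:=0$, and let $\theta_i$ be the first time at which the range of $G$ since $\theta_{i-1}$ reaches $(1+\delta)\eps$. The differences $\theta_i-\theta_{i-1}$ are independent and identically distributed, and the law of $\theta_1/\eps^2$ does not depend on $\eps$. By It\^o's formula,
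\[
\tfrac12\Big(G_s-\min_{[0,s]}G\Big)^2+\tfrac12\Big(\max_{[0,s]}G-G_s\Big)^2-s
\]
is a martingale, so optional stopping gives $\EE[\theta_1]=(1+\delta)^2\eps^2/2$. Put
\[
k:=\left\lfloor\frac{2\Delta}{(1+\delta)^3\eps^2}\right\rfloor.
\]
By the law of large numbers, $\PP(E\cap\{\theta_k\leq\Delta\})>\lambda'$ for all small $\eps$. For a large integer $q$, observe $H$ at the stopping times
\[
\min\{\theta_{i-1}+l\Delta/q,\ \theta_i,\ \Delta\}\qquad(i\in[1;k],\ l\in[0;q])
\]
in lexicographic order. Then observe it at time $\Delta$, and make the final jump. The stopping times are bounded and nondecreasing, so these values form a nonnegative martingale. On $E\cap\{\theta_k\leq\Delta\}$, continuity of paths shows that the range of the observations with a given index $i$ tends to $(1+\delta)\eps$ as $q\to\infty$. For large $q$, each of these $k$ blocks of observations is therefore a $(\lambda',\eps)$-unstable interval.

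Altogether we obtain $mk$ unstable intervals, and $\eps^2mk\to2(1/\beta^2-\delta)/(1+\delta)^3$ as $\eps\to0$. Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABPST}
B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer and J.~Temme.
A trajectorial interpretation of Doob's martingale inequalities.
\emph{Ann. Appl. Probab.} 23 (2013). arXiv:1202.0447.

\bibitem{BS}
G.~Barles and P.~E. Souganidis.
Convergence of approximation schemes for fully nonlinear second order equations.
\emph{Asymptotic Anal.} 4 (1991).

\bibitem{BLPS}
M.~Beiglb\"ock, G.~Lowther, G.~Pammer and W.~Schachermayer.
Faking Brownian motion with continuous Markov martingales.
\emph{Finance Stoch.} 28 (2024).

\bibitem{DG}
L.~E. Dubins and D.~Gilat.
On the distribution of maxima of martingales.
\emph{Proc. Amer. Math. Soc.} 68 (1978).

\bibitem{FGPS}
L.~Florescu, S.~Ganguly, Y.~Peres and J.~Spencer.
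Heat diffusion with frozen boundary.
arXiv:1503.08534 (2015).

\bibitem{Geiss}
S.~Geiss.
Concave and other generalizations of stochastic Gronwall inequalities.
arXiv:2204.06042 (2022).

\bibitem{Imhof}
J.-P. Imhof.
On the range of Brownian motion and its inverse process.
\emph{Ann. Probab.} 13 (1985).

\bibitem{Kach}
A.~G. Kachurovskii.
The rate of convergence in ergodic theorems.
\emph{Russian Math. Surveys} 51 (1996).

\bibitem{Len}
E.~Lenglart.
Relation de domination entre deux processus.
\emph{Ann. Inst. H. Poincar\'e Sect. B} 13 (1977).

\bibitem{NPP}
M.~Neri, N.~Pischke and T.~Powell.
Generalized fluctuation bounds for stochastic algorithms in the presence of compactness.
arXiv:2602.22741 (2026).

\bibitem{NPmart}
M.~Neri and T.~Powell.
On quantitative convergence for stochastic processes: Crossings, fluctuations and martingales.
arXiv:2406.19979 (2024).

\bibitem{NP}
M.~Neri and T.~Powell.
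A quantitative Robbins-Siegmund theorem.
\emph{Ann. Appl. Probab.} 36 (2026). arXiv:2410.15986.

\bibitem{RS}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some applications.
In \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 233--257.

\end{thebibliography}

\end{document}
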